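# Towards Cheaper Decentralized Optimization: When Does Broadcast Compression Save Communication?

Claude

*Autonomous unpublished manuscript*

## Abstract

A compressor with variance $\omega$ shortens messages by a factor of about $1+\omega$. In existing guarantees for decentralized non-convex optimization it also multiplies the number of rounds by at least that factor, so nothing is saved. We determine how much can be saved when each client broadcasts a single, independently compressed message per round. Let $\rho$ be the spectral gap of the mixing matrix, and let $\theta$ be its largest off-diagonal row norm divided by $\rho$. We show that, with exact gradients, the worst-case round complexity is that of gradient descent times

$$\kappa=\frac1{\sqrt\rho}+\omega\min\{\theta,\sqrt\theta\}.$$

The upper bound is attained, without logarithmic factors, by MoTNS, a single-loop method that combines **Mo**mentum **T**racking with **N**oise **S**haping. The lower bound holds for zero-respecting algorithms. On every $\Delta$-regular graph with uniform weights, messages can therefore be shortened by a factor $\max\{\sqrt{\rho\Delta},\Delta^{1/4}\}$ while keeping the accelerated uncompressed rate. With stochastic gradients, MoTNS has linear speed-up at batch size one.

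## 1 Introduction

In decentralized training, clients exchange messages only with their neighbors in a graph. For large models these messages dominate the cost, and it is common to compress them. Compression pays off only if the number of rounds grows by less than the messages shrink.

With a central server, this trade-off is well understood. Unbiasedness alone saves nothing in the worst case (Huang et al., 2022). Independence across the $n$ clients does help, because the server averages their errors. He et al. (2023) determine the saving for convex problems. For non-convex problems, MARINA and DASHA need only $1+\omega/\sqrt n$ times as many rounds as gradient descent (Gorbunov et al., 2021; Tyurin and Richtárik, 2023).

On a network, the known non-convex bounds lose a full factor $1+\omega$, even on the complete graph. To our knowledge, the following question has been open.

> *Can compressing the broadcast messages reduce the total communication of decentralized non-convex optimization, and by how much?*

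The obstacle is conservation of the average. To preserve it, compressed gossip makes each client use its own compressed value in its update. That error is not averaged with any other.

Our starting point is the idea behind MoTEF (Islamov et al., 2024), where clients track a momentum of their gradients. The momentum error plays two separate roles. Its network average governs the descent, and shrinks with $n$. The individual errors matter only through increments, which momentum makes small. MoTEF uses this separation for gradient noise. We apply it to compression noise. Our contributions are as follows.

- We construct a mixing routine in which compression noise enters the dynamics only after being averaged over neighbors and filtered by momentum buffers. Its error is $O(\kappa)$ times the increments of its input (Lemma 1).
- We use it to build MoTNS, whose optimization term is $\kappa LF^0/\varepsilon^2$ (Theorem 1). The method needs no large batches, no uncompressed messages and no uniform heterogeneity bound.
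- We prove a matching lower bound for all values of $(\omega,\rho,\theta)$ (Theorem 2).

### 1.1 Related works

**Compressed decentralized optimization.** Choco-SGD (Koloskova et al., 2019) introduced the gossip step used by most later methods. BEER (Zhao et al., 2022) adds gradient tracking. MoTEF adds momentum, following Takezawa et al. (2022) and Fatkhullin et al. (2023). CED-EF (Alghunaim and Yuan, 2026) improves the dependence on $\rho$. Ascent-gossip (Yang et al., 2026) accelerates compressed averaging. All of these pay at least $1+\omega$; see Table 1.

**Compression for free.** The closest work is Kovalev et al. (2021). For strongly convex problems, they show that $\omega$ up to the order of the degree can be free, relative to a non-accelerated baseline. Their clients draw a separate compression for each neighbor, so that a client's own errors also average out. One broadcast message does not allow this. Tyurin (2026) studies a different model, with bandwidth constraints on individual links.

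**Lower bounds.** Without compression, $\Omega(LF^0/(\sqrt\rho\,\varepsilon^2))$ rounds are necessary (Lu and De Sa, 2021; Yuan et al., 2022). Peng et al. (2026) prove a $\sqrt n$ oracle lower bound for finite sums of individually smooth functions. We need an analogue in which local queries are free and only messages count.

**Table 1.** Coefficient of $LF^0/\varepsilon^2$ in the number of rounds. Bounds for $\alpha$-contractive compressors are translated by $1/\alpha=1+\omega$.

| Method | Setting | Coefficient | Saves communication? |
|---|---|---|---|
| MARINA, DASHA | server | $1+\omega/\sqrt n$ | yes |
| BEER, MoTEF | network | $(1+\omega)/\rho^3$ | no |
| CED-EF | network | $(1+\omega)/\rho^2$ | no |
| Ascent-gossip (rounds to halve an averaging error) | network | $\tilde O((1+\omega)/\sqrt\rho)$ | no |
| **MoTNS and lower bound (this work)** | network | $1/\sqrt\rho+\omega\min\{\theta,\sqrt\theta\}$ | yes |

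## 2 Problem setup

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, where $n\ge2$, client $i$ holds $f_i$, and $f^\star=\inf f>-\infty$. We translate the common starting point to $0$ and write $|\cdot|$ for the Euclidean or Frobenius norm. Let $F^0\ge f(0)-f^\star$ be positive, and let

$$\zeta_0^2=\frac1n\sum_{i=1}^n|\nabla f_i(0)-\nabla f(0)|^2 .$$

Heterogeneity enters our bounds only through this value at the starting point.

**Assumption 1.** The mixing matrix $W$ is symmetric, nonnegative and doubly stochastic, with $w_{ij}=0$ for distinct non-neighbors. Its spectral gap $\rho=1-\|W-\mathbf 1\mathbf 1^\top/n\|_2$ is positive.

Write $W=W_{\rm diag}+W_{\rm off}$ for its diagonal and off-diagonal parts, and define

$$\nu=\max_i\Big(\sum_{j\ne i}w_{ij}^2\Big)^{1/2}\le1,\qquad \theta=\frac\nu\rho,\qquad \kappa=\frac1{\sqrt\rho}+\omega\min\{\theta,\sqrt\theta\}.$$

We call $\theta$ the *noise ratio*. With uniform weights it is of order $1/\sqrt n$ on the complete graph and $1/\rho$ on the ring.

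**Assumption 2.** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3.** Client $i$ can sample an unbiased estimate of $\nabla f_i(x)$ with variance at most $\sigma^2$. Every call uses fresh, independent randomness.

**Assumption 4.** Client $i$ has a compressor with $\mathbb EQ_i(x)=x$ and $\mathbb E|Q_i(x)-x|^2\le\omega|x|^2$. Every call uses fresh, independent randomness.

In one *round*, each client compresses one vector and sends the same result to all its neighbors. As in He et al. (2023), total communication is the number of rounds times the message size. For example, Rand-$K$ sends $K$ coordinates and has $1+\omega=d/K$.

## 3 The Algorithms and Theoretical analysis

Algorithm 1 is the mixing routine. It keeps a state and uses one round per call. Algorithm 2 runs two copies of it. Appendix A explains the design and credits its ingredients.

### 3.1 Notation

Variables are $d\times n$ matrices, and column $i$ belongs to client $i$. The operator $Q$ applies $Q_i$ to column $i$. The matrices $\nabla F(X)$ and $\tilde\nabla F(X)$ collect the exact and stochastic local gradients. We put $\bar A=A\mathbf 1\mathbf 1^\top/n$ and $A_\perp=A-\bar A$, and write $\bar x^t$ for the average model.

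All sequences vanish at negative times. The delay is $(qA)^t=A^{t-1}$, and $s=1-q$ takes increments. For a horizon $T$,

$$\|A\|^2=\frac1n\sum_{t=0}^{T-1}\mathbb E|A^t|^2 .$$

**Algorithm 1: Mix.** Set $a=\frac1{20(1+\omega)}$, $b=\frac1{80\kappa}$, $h=b^2/\rho$ and $R^0=0$. On input $U^t$:

1. $S^t=R^t-R^{t-1}-E_1^{t-1}-E_2^{t-1}-E_3^{t-1}$.
2. Broadcast $C^t=Q(S^t)$, and set $\Xi^t=C^t-S^t$.
3. $E_k^t=E_k^{t-1}+a\big(\Xi^t-\sum_{l\le k}E_l^{t-1}\big)$ for $k=1,2,3$.
4. $N^t=N^{t-1}+C^tW_{\rm off}$.
5. $(1+a+b)P^t=P^{t-1}+aA^{t-1}+h\big[\rho(U^t-R^t)+R^tW_{\rm diag}+N^t-R^t\big]$.
6. $A^t=(1-a)A^{t-1}+aP^t$, $\;Y^t=Y^{t-1}+P^t$, $\;R^{t+1}=Y^t+P^t$.
7. Return $Y^t$.

**Algorithm 2: MoTNS.** Set $X^0=Z^0=0$. For $t=0,1,\dots$:

1. $B^t=(1-\lambda)B^{t-1}+\lambda\tilde\nabla F(X^t)$ and $M^t=(1-\lambda)M^{t-1}+\lambda B^t$.
2. $\tilde X^t=\mathrm{Mix}_x(X^t)$ and $\tilde Z^t=\mathrm{Mix}_z(Z^t)$.
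3. $V^t=M^t-Z^t+\tilde Z^t$.
4. $Z^{t+1}=Z^t+\gamma V^t$.
5. $X^{t+1}=X^t+\gamma(\tilde X^t-X^t)-\eta V^t$.

### 3.2 Convergence of MoTNS

Let $\Pi=\rho(\rho I+I-W)^{-1}$. This matrix fixes $\mathbf 1$, and its other eigenvalues lie in $(0,1/2]$. Our main lemma says that Mix applies $\Pi$ accurately to any slowly varying input.

**Lemma 1 (Accuracy of Mix).** Let Assumptions 1 and 4 hold. Suppose each $U^t$ is square integrable and is determined before call $t$. Then for every $T$,

$$\|Y-U\Pi\|\le880\,\kappa\,\|sU\| .$$

Momentum makes the inputs slow enough for this error to be absorbed.

**Theorem 1 (Convergence of MoTNS).** Let Assumptions 1–4 hold. There is an absolute constant $c\in(0,1]$ such that, with

$$\gamma=\frac{10^{-5}}\kappa,\qquad \lambda=c\min\Big\{\gamma,\ \frac{n\varepsilon^2}{\sigma^2},\ \Big(\frac{\gamma\varepsilon}\sigma\Big)^{2/3},\ \frac{\gamma\sqrt{LF^0}}{\zeta_0}\Big\},\qquad \eta=\frac\lambda{100L},$$

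Algorithm 2 achieves $\mathbb E|\nabla f(x_{\rm out})|^2\le\varepsilon^2$ after

$$T=O\left(\frac{\sigma^2}{n\varepsilon^4}+\frac{(\kappa\sigma)^{2/3}}{\varepsilon^{8/3}}+\frac\kappa{\varepsilon^2}\Big(1+\frac{\zeta_0}{\sqrt{LF^0}}\Big)\right)LF^0$$

iterations of two rounds each. Here $x_{\rm out}$ is drawn uniformly from the averages $\{\bar x^t\}_{t<T}$, or uniformly from the local models $\{x_i^t\}_{i\le n,\,t<T}$.

**Corollary 1 (Communication saving).** Suppose all off-diagonal weights are at most $1/\Delta$, as for uniform weights on a $\Delta$-regular graph. Put $\tau=\max\{\sqrt{\rho\Delta},\Delta^{1/4}\}$. Then

$$\kappa\le\frac{1+\omega/\tau}{\sqrt\rho}.$$

In particular, if $\sigma=0$ and $\zeta_0^2=O(LF^0)$, MoTNS with Rand-$\lceil d/\tau\rceil$ needs $O(LF^0/(\sqrt\rho\,\varepsilon^2))$ rounds.

*Proof.* We have $\nu^2\le1/\Delta$, so $\sqrt\rho\min\{\theta,\sqrt\theta\}\le1/\tau$. The stated compressor has $\omega\le\tau$. ∎

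The result extends to biased compressors such as Top-$K$, at the price of extra local computation.

**Lemma 2 (Contractive compressors).** Suppose $\mathbb E|\mathcal C(x)-x|^2\le(1-\alpha)|x|^2$ for all $x$, where $0<\alpha\le1$. Using $2/\alpha$ local calls of $\mathcal C$ on average, a client can implement Assumption 4 with $1+\omega\le4/\alpha$. Each message is one output of $\mathcal C$ multiplied by a scalar.

### 3.3 Lower bound

We use the standard class of *zero-respecting* algorithms. Each client has a set of known coordinates, initially empty. In each round it makes any finite number of exact gradient queries, and then broadcasts one compressed vector. Query points and compressor inputs must be supported on its known coordinates. The supports of its gradients and of received messages become known. The output may use any coordinate known to some client.

The compressor is the *independent sparsifier*. It keeps each coordinate independently with probability $p=1/(1+\omega)$ and rescales it by $1/p$. It satisfies Assumption 4, and MoTNS with this compressor is zero-respecting.

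**Theorem 2 (Lower bound).** Fix $\omega\ge0$, $\rho\in(0,1]$, $\theta\in(0,1/\rho]$ and $L,F^0>0$. There is a network with spectral gap at least $\rho$ and noise ratio at most $\theta$ with the following property. For all sufficiently small $\varepsilon$, there are a dimension $d$ and $L$-smooth functions $f_i$, with $f(0)-f^\star\le F^0$ and $\zeta_0^2\le LF^0$, on which every zero-respecting algorithm needs

$$\Omega(\kappa LF^0/\varepsilon^2)$$

rounds to achieve $\mathbb E|\nabla f(x_{\rm out})|^2\le\varepsilon^2$.

**Discussion of the convergence rate.** For $\sigma=0$ and $\zeta_0^2\le LF^0$, Theorems 1 and 2 agree up to an absolute constant. Among networks of a given noise ratio, the worst for compression is a complete graph when $\theta\lesssim1$, and a ring when $\theta\gtrsim1$. On the complete graph we recover the server rate $1+\omega/\sqrt n$. On a $\Delta$-regular expander we get $1+\omega/\sqrt\Delta$, however large $n$ is.

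Proposition 2 below, with $\omega=0$, shows that uncompressed methods need $\Omega(LF^0/(\sqrt\rho\,\varepsilon^2))$ rounds on regular graphs of arbitrarily large degree. So Corollary 1 saves a factor of order $\tau$ against the best possible uncompressed guarantee, provided $d\ge\tau$. This does not conflict with Huang et al. (2022), whose worst-case compressors share randomness.

For $\sigma>0$, the leading term is the optimal one of parallel SGD (Arjevani et al., 2023). We do not claim that the middle term is optimal.

## 4 Conclusion and Outlook

Independent compression of broadcast messages does reduce the communication of decentralized non-convex optimization. The spectral gap and the noise ratio together determine its worst-case round complexity.

Our optimality statement is a worst case over networks with given $(\rho,\theta)$, and individual graphs may allow more. For poorly connected $\Delta$-regular graphs, we place the worst-case saving between $\Delta^{1/4}$ and $\Delta$, and the exact exponent remains open. We have not optimized constants or run experiments.

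## A Intuition behind the Algorithm Design

**Averaging the noise.** In line 5 of Mix, a client uses its own exact value and its neighbors' compressed values. This is the partially quantized rule studied by Carli et al. (2010). It reduces the noise by the factor $\nu$, but it does not conserve the average.

**Doing without conservation.** The term $\rho(U-R)$ makes Mix forget old errors, as a momentum does. In Algorithm 2, clients mix the cumulative variable $Z$, so that mixing errors do not accumulate in $\bar V$. This form of tracking is in the spirit of Pu (2020). The second gradient momentum is taken from Fatkhullin et al. (2023).

**Keeping acceleration.** Accelerated gossip is weakly damped, so it amplifies noise. The buffers $E_k$ suppress the noise at frequencies below $a$. The buffer $A$ adds friction at frequencies above $a$, where the noise remains, and barely affects slower motion. This pairing gives the $\sqrt\theta$ regime.

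With one buffer, the encoder is that of DASHA. Higher-order noise shaping is classical in sigma-delta quantization (Daubechies and DeVore, 2003), and error feedback of this kind has been used for graph filters (Zheng and Al-Naffouri, 2024). We close the feedback loops by a small-gain argument, as Nedić et al. (2017) do for gradient tracking.

## B Missing proofs for MoTNS

All iterates have finite second moments, by induction on $t$.

A real rational function $G(q)=\sum_kg_kq^k$ with no pole in $|q|\le1$ acts on sequences by convolution. Put $\|G\|_\infty=\max_{|q|\le1}|G(q)|$ and $\|G\|_2^2=\sum_kg_k^2$. We use two facts.

- **(F1)** $\|GA\|\le\|G\|_\infty\|A\|$. To see this, set $A^t=0$ for $t\ge T$, which leaves the first $T$ outputs unchanged, and apply Parseval's identity to each sample path. If a different filter acts on each vector of an orthonormal eigenbasis of $W$, the bound holds with the largest of their norms.
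- **(F2)** $\|GA\|\le\|G\|_2\|A\|$ if $A$ is a martingale difference sequence or is supported at $t=0$. In both cases the cross terms vanish.

For $c\in(0,1]$, define the momentum filter and its complement,

$$\Lambda_c=\frac c{1-(1-c)q},\qquad H_c=1-q\Lambda_c=\frac{s\Lambda_c}c .$$

They satisfy $\|\Lambda_c\|_\infty=1$, $\|\Lambda_c\|_2^2=c/(2-c)\le c$ and $\|H_c\|_\infty\le2$.

### B.1 Proof of Lemma 1

Write $H=H_a$. For $|q|\le1$ with $q\ne1$, we have $\operatorname{Re}s>0$ and $\operatorname{Re}(1/s)\ge1/2$. Since $1/H=1-a+a/s$, it follows that $\operatorname{Re}(1/H)\ge1-a/2\ge39/40$. Together with $aH=s\Lambda_a$, this gives

$$|H|\le\tfrac{40}{39},\qquad \operatorname{Re}H\ge\tfrac12|H|^2,\qquad a|H|\le|s| .\tag{1}$$

**Step 1: the compression noise.** Line 3 says that $E_k=\Lambda_aH^{k-1}\Xi$. Since $q\Lambda_a=1-H$, lines 1, 2 and 4 become

$$S=sR-(1-H^3)\Xi,\qquad C=sR+H^3\Xi,\qquad N=RW_{\rm off}+H^2\Theta,$$

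where $\Theta=a^{-1}\Lambda_a\Xi W_{\rm off}$. Line 6 gives $R=(2q-q^2)Y=(1-s^2)Y$, so $\|sR\|\le3\|sY\|$.

By Assumption 4, $\Xi$ is a martingale difference sequence with $\|\Xi\|\le\sqrt\omega\|S\|$. By (1),

$$\|1-H^3\|_2^2\le\|1+H+H^2\|_\infty^2\,\|\Lambda_a\|_2^2\le3.1^2\,\frac a{1.95}\le5a .$$

Thus (F2) gives $\|\Xi\|\le3\sqrt\omega\|sY\|+\sqrt{5a\omega}\,\|\Xi\|$. As $5a\omega\le1/4$, we get $\|\Xi\|\le6\sqrt\omega\|sY\|$.

Given the past, the columns of $\Xi^t$ are independent and centered. Hence $\|\Xi W_{\rm off}\|\le\nu\|\Xi\|$. Using (F2) and $\omega\le1/(20a)$,

$$\|\Theta\|\le\frac{6\nu\sqrt\omega}{\sqrt{1.95\,a}}\|sY\|\le\frac\nu a\|sY\| .\tag{2}$$

**Step 2: the dynamics.** We have $P=sY$ and $P-qA=HP$. So line 5 reads

$$s^2Y+(b+aH)sY=h\big[\rho U-R(\rho I+I-W)+H^2\Theta\big].$$

Take an eigenvector of $\rho I+I-W$ with eigenvalue $\mu\in[\rho,3]$. Then $b^2\le h\mu<1$, and the components along this eigenvector satisfy

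$$\chi Y=b^2U+hH^2\Theta,\qquad \chi=(1-h\mu)s^2+(b+aH)s+h\mu .\tag{3}$$

**Step 3: bounds on $\chi$.** For $|q|\le1$ with $q\neq1$, (1) gives

$$|\chi/s|\ge\operatorname{Re}\big[(1-h\mu)s+b+aH+h\mu/s\big]\ge b+\tfrac a2|H|^2 .\tag{4}$$

In particular $|s|\le|\chi|/b$. Using $a|H|\le|s|$,

$$b^2\le h\mu\le|\chi|+2|s|^2+b|s|\le2|\chi|+2|\chi|^2/b^2 .$$

This forces $|\chi|\ge b^2/3$, which also holds at $q=1$. So $1/\chi$ has no pole in the closed disc.

Put $\bar a=\max\{a,b\}$. From (1), (4) and $|\chi|\ge b^2/3$,

$$\Big|\frac{sH^2}\chi\Big|\le\min\Big\{\frac{|H|^2}b,\frac2a\Big\}\le\frac2{\bar a},\qquad \Big|\frac{H^2}\chi\Big|\le\min\Big\{\frac{3|H|^2}{b^2},\frac{|H|}{ab}\Big\}\le\frac4{b\bar a},\tag{5}$$

$$\Big|\frac{\chi-h\mu}{s\chi}\Big|\le\frac{2|s|+b}{|\chi|}\le\frac5b .\tag{6}$$

**Step 4: closing the loop.** Since $\sqrt\theta\le1/\sqrt\rho$, we have $(1+\omega)\min\{\theta,\sqrt\theta\}\le\kappa$. Therefore $b/a\le1/(4\min\{\theta,\sqrt\theta\})$, and

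$$\frac{h\nu}{a\bar a}=\frac{\theta b^2}{a\bar a}=\min\Big\{\frac{\theta b}a,\frac{\theta b^2}{a^2}\Big\}\le\frac14 .$$

By (2), this means $h\|\Theta\|/\bar a\le\|sY\|/4$. Now (3), (5) and (F1) give

$$\|sY\|\le3\|sU\|+\tfrac12\|sY\|,$$

so $\|sY\|\le6\|sU\|$. Finally, along each eigenvector,

$$Y-\frac\rho\mu U=-\frac\rho\mu\cdot\frac{\chi-h\mu}{s\chi}\,sU+\frac{hH^2}\chi\Theta .$$

By (5) and (6),

$$\|Y-U\Pi\|\le\frac5b\|sU\|+\frac1b\|sY\|\le\frac{11}b\|sU\|=880\kappa\|sU\| .\qquad∎$$

### B.2 Proof of Theorem 1

Let $\delta=1/100$, so that $\eta L=\delta\lambda$ and $880\kappa\gamma\le\delta$. Define $e_x=\tilde X-X\Pi$ and $e_z=\tilde Z-Z\Pi$. Since $sZ=\gamma qV$, Lemma 1 gives

$$\gamma\|e_x\|\le\delta\|sX\|,\qquad \|e_z\|\le\delta\|V\| .\tag{7}$$

Below, $\beta\in[1/2,1)$ denotes an eigenvalue of $I-\Pi$ on $\mathbf 1^\perp$.

**Step 1: the models move slowly.** Put $J=\gamma e_x-\eta V$, so that

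$$X^{t+1}=X^t(I-\gamma(I-\Pi))+J^t .$$

The average satisfies $s\bar X=q\bar J$. The component with eigenvalue $\beta$ satisfies $X=q\Lambda_{\gamma\beta}J/(\gamma\beta)$ and $sX=qH_{\gamma\beta}J$. Hence $\|sX\|\le2\|J\|$ and $\|X_\perp\|\le2\|J\|/\gamma$.

By (7), $\|J\|\le2\delta\|J\|+\eta\|V\|$, so $\|J\|\le2\eta\|V\|$. Using $\lambda\le\gamma$,

$$L\|sX\|\le4\delta\lambda\|V\|,\qquad L\|X_\perp\|\le4\delta\|V\|,\qquad \frac\gamma\eta\|e_x\|\le4\delta\|V\| .\tag{8}$$

**Step 2: the averaged momentum error and the individual increments.** Let $G^t=\nabla F(X^t)$ and $\mathcal N^t=\tilde\nabla F(X^t)-G^t$. With $\Lambda=\Lambda_\lambda$, we have $M=\Lambda^2(G+\mathcal N)$.

The noise is a martingale difference sequence with $\|\mathcal N\|^2\le\sigma^2T$ and $\|\bar{\mathcal N}\|^2\le\sigma^2T/n$. The sequence $sG$ is the sum of an impulse $G^0$ at time $0$ and a sequence of norm at most $L\|sX\|$. Also $|\nabla f(0)|^2\le2LF^0$.

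We use the identities

$$1-\Lambda^2=\frac{1-\lambda}\lambda(1+\Lambda)\Lambda s,\qquad s\Lambda^2=\lambda H_\lambda\Lambda .$$

Apply (F2) to the impulse and the noise, and (F1) to the rest. With (8), this yields

$$\|\bar M-\bar G\|\le8\delta\|V\|+r_1,\qquad \frac2\gamma\|sM_\perp\|\le8\delta\|V\|+r_2,\tag{9}$$

where

$$r_1=2\sqrt{\frac{2LF^0}\lambda}+\sigma\sqrt{\frac{\lambda T}n},\qquad r_2=\frac2\gamma\Big(\sqrt\lambda\,\zeta_0+2\lambda\sigma\sqrt{\lambda T}\Big).$$

**Step 3: tracking.** We have $V=M-Z(I-\Pi)+e_z$. Take increments and use $sZ=\gamma qV$. The component with eigenvalue $\beta$ then satisfies

$$V=\frac{\Lambda_{\gamma\beta}}{\gamma\beta}\,sM+H_{\gamma\beta}\,e_z .$$

So $\|V_\perp\|\le10\delta\|V\|+r_2$, by (7) and (9).

Let $g^t=\nabla f(\bar x^t)\mathbf 1^\top$. We have $\bar V=\bar M+\bar e_z$ and $\|\bar G-g\|\le L\|X_\perp\|$. So (7)–(9) give $\|\bar V-g\|\le13\delta\|V\|+r_1$.

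With $r=r_1+r_2$, these two bounds imply $\|V\|\le\|g\|+23\delta\|V\|+r$. Hence

$$\|V\|\le2(\|g\|+r).\tag{10}$$

**Step 4: descent.** The average moves by $\bar X^{t+1}=\bar X^t-\eta D^t$, where $D=\bar V-(\gamma/\eta)\bar e_x$. By Step 3, (8) and (10),

$$\|D-g\|\le17\delta\|V\|+r_1\le0.34\|g\|+1.34\,r .$$

Since $\eta L\le1$, smoothness gives, for all $x$ and $v$,

$$f(x-\eta v)\le f(x)-\tfrac\eta2|\nabla f(x)|^2+\tfrac\eta2|v-\nabla f(x)|^2 .$$

Summing over $t<T$ yields $\|g\|^2\le2F^0/\eta+\|D-g\|^2$. Therefore $\|g\|\le2\sqrt{2F^0/\eta}+3r$. By (8) and (10), also $L\|X_\perp\|\le0.08(\|g\|+r)$.

For either choice of output, we conclude that

$$\mathbb E|\nabla f(x_{\rm out})|^2\le\frac{(\|g\|+L\|X_\perp\|)^2}T=O\Big(\frac{LF^0}{\lambda T}+\frac{\lambda\zeta_0^2}{\gamma^2T}+\frac{\lambda\sigma^2}n+\frac{\lambda^3\sigma^2}{\gamma^2}\Big).$$

By the choice of $\lambda$, the second term is at most the first, and each of the last two is at most $c\varepsilon^2$. For small enough $c$, it suffices to take $T=O(LF^0/(\lambda\varepsilon^2))$. This is the stated bound. ∎

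### B.3 Proof of Lemma 2

We use randomized telescoping (Rhee and Glynn, 2015), which Zukerman et al. (2025) applied to multilevel compressors.

Let $r_0=x$. Let $v_k$ be the orthogonal projection of $r_k$ onto the span of $\mathcal C(r_k)$, and set $r_{k+1}=r_k-v_k$. Then

$$|r_{k+1}|\le|r_k-\mathcal C(r_k)|,\qquad |v_k|^2=|r_k|^2-|r_{k+1}|^2 .$$

In particular, $u_k=\mathbb E|r_k|^2\le(1-\alpha)^k|x|^2$.

Draw $K\ge0$ independently, with probabilities $p_k=\frac\alpha2(1-\frac\alpha2)^k$, and send $Q(x)=v_K/p_K$. This takes $\mathbb E(K+1)=2/\alpha$ calls. We have $\mathbb EQ(x)=\sum_k\mathbb Ev_k=x$. Summation by parts gives

$$\mathbb E|Q(x)|^2=\sum_{k\ge0}\frac{u_k-u_{k+1}}{p_k}=\frac{2u_0}\alpha+\sum_{k\ge1}\frac{u_k}{(1-\alpha/2)^k}\le\frac4\alpha|x|^2 .\qquad∎$$

## C Missing proofs for the lower bound

We follow the zero-chain method of Carmon et al. (2020), with sparsification delays as in Huang et al. (2022). We spread each link of the chain over $k$ coordinates, which costs only $\sqrt k$ in individual smoothness. Peng et al. (2026) obtain the same scaling in the finite-sum oracle model.

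### C.1 The hard function

Let $x=(x_1,\dots,x_N)$ with blocks $x_j\in\mathbb R^k$. Define

$$\pi(z)=\frac z{\sqrt{1+|z|^2}},\qquad u=\frac{\mathbf 1}{\sqrt k},\qquad y_j=\langle u,\pi(x_j)\rangle,\qquad y_0=1 .$$

Fix a nondecreasing $C^2$ function $\Psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. For $j\le N$ and $c\le k$, set

$$\varphi_{j,c}(x)=-\Psi(y_{j-1})\big(1+\sqrt k\,\pi_c(x_j)\big),$$

$$\varphi(x)=\frac1k\sum_{j,c}\varphi_{j,c}(x)+\frac{|x|^2}8=-\sum_j\Psi(y_{j-1})(1+y_j)+\frac{|x|^2}8 .$$

A *local piece* is a function $\sum_jt_j\varphi_{j,c}+|x|^2/8$, with $c$ fixed and all $t_j\in[0,4]$.

**Lemma 3.**

(a) Every local piece is $\ell$-smooth, where $\ell=\ell_0\sqrt k$ and $\ell_0$ is an absolute constant. Its gradient at $0$ has norm at most $4\sqrt k$.

(b) We have $\varphi(0)-\inf\varphi\le2N$. If $x_N=0$, then $|\nabla\varphi(x)|\ge1/16$.

(c) Suppose $x_j$ has at most $k/16$ nonzero entries and all later blocks vanish. Then the gradient of a local piece vanishes in all later blocks. In block $j$ it is supported on $\operatorname{supp}(x_j)\cup\{c\}$, and on $\operatorname{supp}(x_j)$ if $t_j=0$.

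*Proof.* For a unit vector $v$ and $r=\sqrt{1+|z|^2}$,

$$\nabla\langle v,\pi\rangle=\frac{v-\langle v,\pi\rangle\pi}r,\qquad \nabla^2\langle v,\pi\rangle=-\frac{vz^\top+zv^\top+\langle v,z\rangle I}{r^3}+\frac{3\langle v,z\rangle zz^\top}{r^5}.\tag{11}$$

(a) These derivatives have norms at most $1$ and $6$. Hence $\varphi_{j,c}$ has a Hessian of norm $O(\sqrt k)$. Terms whose indices $j$ have the same parity depend on disjoint blocks, which gives the smoothness bound. At $0$, only the term $j=1$ has a nonzero gradient, of norm $t_1\sqrt k$.

(b) The first claim follows from $\varphi(0)=-1$ and $\varphi\ge-2N$.

For the second, let $j$ be the first index with $y_j<1/2$. Write $y=y_j$, $\pi=\pi(x_j)$ and $r=\sqrt{1+|x_j|^2}$. Then

$$\nabla_j\varphi=-\frac Ar(u-y\pi)+\frac r4\pi,$$

where $A=1+\Psi'(y)(1+y_{j+1})\ge1$ if $j<N$, and $A=1$ if $j=N$. Since $|\pi|^2=1-r^{-2}$,

$$\langle\nabla_j\varphi,\pi-u\rangle=\frac Ar\Big(1-y^2-\frac y{r^2}\Big)+\frac r4\Big(1-\frac1{r^2}-y\Big).$$

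If $0\le y<1/2$, this is at least $\frac1{4r}+\frac r8-\frac1{4r}\ge\frac18$.

If $y<0$, then $1-y^2\ge r^{-2}$, so it is at least $r^{-3}+\frac14(r-\frac1r)$. The first summand is at least $1/8$ when $r\le2$, and the second is when $r\ge2$.

In both cases the claim follows from $|\pi-u|\le2$.

(c) By Cauchy–Schwarz, $|y_l|\le1/4$ for all $l\ge j$. So $\Psi(y_l)=\Psi'(y_l)=0$, and the terms with index above $j$ have zero gradient. The terms with index below $j$ do not involve blocks $j,j+1,\dots$. For the term with index $j$, use (11) with $v=e_c$. The regularizer preserves supports. ∎

**Scaling.** Given local pieces $\phi_i$ with average $\varphi$, set

$$f_i(x)=\frac{L\xi^2}\ell\phi_i(x/\xi),\qquad \xi=\frac{32\varepsilon\ell}L,\qquad N=\Big\lfloor\frac{LF^0}{2048\,\ell\varepsilon^2}\Big\rfloor .$$

By Lemma 3, each $f_i$ is $L$-smooth and $f(0)-f^\star\le F^0$. For small $\varepsilon$, we also have $N\ge2$ and $\zeta_0\le128\varepsilon\sqrt k\le\sqrt{LF^0}$.

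Moreover, $|\nabla f(x)|\ge2\varepsilon$ whenever $x_N=0$. So an algorithm fails if, with probability at least $1/2$, no coordinate of block $N$ is known when it stops.

We represent the sparsifiers by independent coins with success probability $p$, one for each client, coordinate and round.

### C.2 Complete graphs

**Proposition 1.** On the complete graph with $n\ge32$ clients, $\Omega\big(\frac{1+\omega}{\sqrt n}\cdot\frac{LF^0}{\varepsilon^2}\big)$ rounds are necessary.

*Proof.* Take $k=n$ and $\phi_i=\sum_j\varphi_{j,i}+|x|^2/8$.

Divide the rounds into consecutive phases. Call client $i$ *successful* in phase $j$ once its coin for coordinate $(j,i)$ has succeeded in some round of that phase. The phase ends with the first round after which at least $n/32$ clients are successful.

We claim that throughout phase $j$:

- no client knows a coordinate beyond block $j$;
- in block $j$, client $i$ knows at most $(j,i)$ and the coordinates $(j,c)$ of successful clients $c$.

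We argue by induction over queries and broadcasts. Block $j$ is unknown when the phase starts. At each query of the phase, the client knows fewer than $1+n/32\le n/16$ coordinates of block $j$. By Lemma 3(c), the query reveals nothing new in blocks $j,j+1,\dots$ except $(j,i)$. Hence $(j,c)$ can first reach another client only through a message from $c$, which makes $c$ successful. This proves the claim.

The phase lengths are independent and identically distributed. By Markov's inequality, a phase ends within $t$ rounds with probability at most $32pt$. So it lasts more than $1/(64p)$ rounds with probability at least $1/2$.

With probability at least $1/2$, at least half of the first $N-1$ phases are this long. On that event, block $N$ is unknown for $(N-1)/(128p)$ rounds. Since $N=\Theta(LF^0/(\sqrt n\,\varepsilon^2))$, the result follows. ∎

### C.3 Thick rings

For integers $m,w\ge1$, arrange $4m$ layers of $w$ clients in a cycle. Each client gives weight $1/(3w)$ to every client in its own layer and in the two adjacent layers.

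The eigenvalues of $W$ are $\frac13(1+2\cos\frac{\pi l}{2m})$ for $0\le l<4m$, and otherwise $0$. Hence

$$\rho(W)=\frac43\sin^2\frac\pi{4m}\in\Big[\frac2{3m^2},\frac1{m^2}\Big],\qquad \theta(W)\le\frac{m^2}{\sqrt w}.\tag{12}$$

**Proposition 2.** On this network, $\Omega\big(m(1+\omega/w)LF^0/\varepsilon^2\big)$ rounds are necessary.

*Proof.* Take $k=1$. The arc of layers $1,\dots,m$ holds the odd terms $\varphi_{j,1}$ with weight $4$. The arc of layers $2m+1,\dots,3m$ holds the even terms with weight $4$. Every client holds the regularizer. The average of these pieces is $\varphi$, and the two arcs are at distance $m+1$.

Let $j$ be the largest coordinate known to anyone. By Lemma 3(c), a query can newly reveal $j$ only in the arc that holds $\varphi_{j,1}$. A query can reveal $j+1$ only to a client of the other arc that already knows $j$.

Let $D$ be the largest distance, in layers, from the arc holding $\varphi_{j,1}$ to a client that knows $j$. It starts at $0$, and must reach $m+1$ before $j+1$ can appear.

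In one round, $D$ grows by at most one. For this, one of at most $2w$ clients in the two frontier layers must have a successful coin for $j$. Given the past, this has probability at most $p'=\min\{1,2wp\}$.

Revealing coordinate $N$ takes at least $(N-1)m$ such advances. By Markov's inequality, this happens within $(N-1)m/(2p')$ rounds with probability at most $1/2$. Finally, $1/p'\ge(1+\omega/w)/3$ and $N=\Theta(LF^0/\varepsilon^2)$. ∎

### C.4 Proof of Theorem 2

For each of the two terms of $\kappa$, we exhibit an admissible network that forces it. The network for the larger term then proves the theorem.

**The term $\omega\min\{\theta,\sqrt\theta\}$.**

If $\theta\le2$, take $W=\mathbf 1\mathbf 1^\top/n$ with $n=\max\{32,\lceil\theta^{-2}\rceil\}$. Its gap is $1$, and its noise ratio is at most $1/\sqrt n\le\theta$. Proposition 1 gives the factor $\Omega(\omega\theta)$.

If $\theta>2$, take the ring with $w=1$ and $m=\lfloor\sqrt{\theta/2}\rfloor$. By (12), its noise ratio is at most $\theta$, and its gap is at least $4/(3\theta)\ge\rho$. Proposition 2 gives the factor $\Omega(\omega\sqrt\theta)$.

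**The term $1/\sqrt\rho$.**

If $\rho\le2/3$, take the thick ring with $m=\lfloor\sqrt{2/(3\rho)}\rfloor$ and $w=\lceil m^4/\theta^2\rceil$. It is admissible by (12), and Proposition 2 gives the factor $\Omega(1/\sqrt\rho)$.

If $\rho>2/3$, place the functions of Proposition 2, with $m=1$, on the uniformly weighted complete graph with $4w\ge\theta^{-2}$ clients. This network is admissible. No client holds two consecutive terms, so at most one new coordinate appears per round. Thus $\Omega(N)=\Omega(LF^0/\varepsilon^2)$ rounds are necessary. ∎
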